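# On the stability of solutions and multipliers in convex infinite optimization: a primal–dual alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems with an arbitrary number of inequality constraints in a separable Banach space, under affine perturbations of the objective and the constraints. Either the problem or its dual can be ill posed on a whole open set of parameters. We prove that they are almost never ill posed together: outside a σ-porous set, every problem with finite value has a unique, norm-stable solution or a unique, norm-stable Lagrange multiplier. No compactness, reflexivity or Radon–Nikodým assumption is made. The result extends to subspaces of $\ell_\infty$ when all bounded affine perturbations are allowed, and it fails for general nonseparable spaces. For linear problems in separable spaces we add two results in the sense of Baire category. With bounded data, both alternatives hold generically if the space is reflexive, and exactly one holds otherwise. With continuous data, an infinite-dimensional space not containing $\ell_1$ gives generic solvability for every compact index set if and only if it embeds in no $C(K)$ with $K$ countable and compact.

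## 1. Introduction

Let $X$ be a real Banach space, $T$ a nonempty set, $C\subset X$ a closed convex set, and $f,f_t:X\to\mathbb R\cup\{+\infty\}$, $t\in T$, lower semicontinuous convex functions. These data remain fixed. We deal with the problems

$$
(P)\qquad \inf\ f(x)+\langle c,x\rangle\quad\text{s.t.}\quad f_t(x)+\langle a_t,x\rangle\le b_t\ \ (t\in T),\qquad x\in C .
$$

The dependence of the perturbations on $t$ is prescribed by a closed subalgebra $Z$ of $\ell_\infty(T)$ containing the constants. The main cases are $Z=\ell_\infty(T)$ (*bounded data*) and $Z=C(T)$ with $T$ compact Hausdorff (*continuous data*). Writing $(Ax)(t)=\langle a_t,x\rangle$, the parameter space is the Banach space

$$
\Pi:=X^*\times L(X,Z)\times Z,\qquad \pi=(c,A,b),\qquad \|\pi\|:=\max\{\|c\|,\|A\|,\|b\|\}.
$$

The feasible set, the optimal value and the optimal set are denoted by $\mathcal F(\pi)$, $\vartheta(\pi)$ and $\mathcal F^{opt}(\pi)$. Lagrange multipliers are positive elements of $Z^*$. The *linear case* is the one in which $f=f_t=0$ and $C=X$.

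Dinh, Goberna and López [4, Theorem 8] prove the upper semicontinuity of $\mathcal F^{opt}$ under conditions which require the sublevel sets of all nearby problems to lie in one compact set. For a linear problem with a Slater point, this forces $\dim X<\infty$. We ask what stability a typical problem has when such compactness is not available.

Neither solutions nor multipliers need be typically stable. There are open sets of linear problems in $C[0,1]$ none of which is primal well posed, and open sets in $\mathbb R^n$ none of which is dual well posed (Examples 1 and 2). Our main result, Theorem 1, says that the two failures almost exclude each other:

> *Suppose that $X$ is separable, or that $Z=\ell_\infty(T)$ and $X$ is isomorphic to a subspace of $\ell_\infty$. Outside a σ-porous subset of $\Pi$, every problem with finite value is primal well posed or dual well posed.*

The proof uses the instability of the multipliers to stabilize the solution. Persistent dual instability produces uncountably many well-separated, almost optimal multipliers $\mu$. From them we build an operator $D:X\to Z$ with $\sup_\mu\langle\mu,Dx\rangle\ge r\|x\|$. Adding the affine term $\varepsilon D(x-x_0)$ to the constraints then acts like adding $\varepsilon r\|x-x_0\|$ to the objective.

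Our second objective is to decide which alternative occurs for linear problems in separable spaces. With bounded data, both occur generically in reflexive spaces and exactly one in nonreflexive spaces (Theorem 2). With continuous data, we determine the spaces not containing $\ell_1$ in which the primal alternative is generic for every index set (Theorem 3).

### 1.1. Antecedents

Table 1 lists the closest results on typical well-posedness. RNP stands for the Radon–Nikodým property.

| Ref. | Setting | Perturbations | Typical property |
|---|---|---|---|
| [16] | RNP, fixed feasible set | linear, objective | primal well-posedness |
| [17] | $\mathbb R^n$, linear, $T$ compact | continuous data | unique solution |
| [6] | $\mathbb R^n$, linear, $T$ arbitrary | bounded data | strongly unique solution |
| [8] | convex programs | convex functions | primal well-posedness |
| [7] | convex, finitely many inequalities | linear objective, right-hand side | primal and dual well-posedness |
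| Theorem 1 | convex, $X$ separable, $T$ arbitrary | affine | primal or dual well-posedness |

*Table 1*

Porosity is the measure of smallness in [3], [7] and [8]. The pointwise theory for linear problems in $\mathbb R^n$ is developed in [1].

The results which use only affine perturbations depend on the geometry of the spaces. To get stable solutions for all convex problems by perturbing $c$, one needs the RNP. The corresponding differentiability theorem for $b$ needs $Z$ to be an Asplund space, which $C[0,1]$ and $\ell_\infty$ are not (see [9]). Theorem 1 needs neither hypothesis. Unlike [4], we assume convexity and keep $C$ fixed.

Several tools are borrowed. Lemma 5 is a quantitative version, for positive measures, of the central construction in Rosenthal's paper [12], and its use for $\ell_\infty$ is in the spirit of [11]. Lemma 4, Proposition 2 and the first step in the proof of Theorem 1 adapt the porosity method of Preiss and Zajíček [10] and the usual dyadic construction from the theory of Asplund spaces. Theorem 2 uses the gap between a problem and its relaxation to $X^{**}$. Examples of such gaps in nonreflexive dual spaces are given by Correa, Hantoute and López [2].

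### 1.2. Organization

§2 collects notation and known facts. §3 relates well-posedness to the differentiability of $\vartheta$. §4 constructs the operator $D$, and §5 proves the alternative and tests its hypotheses. §6 and §7 treat linear problems with bounded and with continuous data.

## 2. Preliminaries

We write $B(\pi,\tau)$ for an open ball. For $u\in X^*$ and $h\in Z$, put $\pi+u:=(c+u,A,b)$ and $\pi+h:=(c,A,b+h)$. The function $\vartheta$ is concave in $c$, and convex and nonincreasing in $b$. Let

$$
f_\pi:=f+c,\qquad g_\pi(x):=\sup_{t\in T}\{f_t(x)+\langle a_t,x\rangle-b_t\}.
$$

If $\|\pi-\pi'\|\le d$, then $f_{\pi'}(x)\le f_\pi(x)+d\|x\|$ and $g_{\pi'}(x)\le g_\pi(x)+d(1+\|x\|)$.

A *Slater point* of $\pi$ is a point $\hat x\in C\cap\operatorname{dom}f$ with $g_\pi(\hat x)<0$. The *sublevel sets* of $\pi$ are the sets $\{x\in\mathcal F(\pi):f_\pi(x)\le\lambda\}$, $\lambda\in\mathbb R$.

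Let $\vartheta(\pi)$ be finite and $\eta\ge0$. An *$\eta$-solution* is a feasible $x$ with $f_\pi(x)\le\vartheta(\pi)+\eta$. An *$\eta$-multiplier* is a functional $\mu\in Z^*$ such that

$$
\vartheta(\pi+h)\ge\vartheta(\pi)-\langle\mu,h\rangle-\eta\qquad\text{for all }h\in Z. \tag{2.1}
$$

It is necessarily positive. For $\eta=0$ we speak of a *multiplier*. If $(f_t(x))_{t\in T}\in Z$ for all $x\in C\cap\operatorname{dom}f$, the $\eta$-multipliers are the positive $\mu$ whose usual Lagrangian dual value is at least $\vartheta(\pi)-\eta$. In the linear case, (2.1) reads

$$
\mu\ge0,\qquad A^*\mu=-c,\qquad -\langle\mu,b\rangle\ge\vartheta(\pi)-\eta. \tag{2.2}
$$

A set $E\subset\Pi$ is *porous at* $\pi$ if there is $\gamma>0$ such that, for all small $\tau>0$, the ball $B(\pi,\tau)$ contains an open ball of radius $\gamma\tau$ disjoint from $E$. It is *porous* if this holds at each of its points, and *σ-porous* if it is a countable union of porous sets. Such sets are meager. A property is *generic* if it holds outside a meager set.

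The following lemma is standard (see [18]).

**Lemma 1.** *A set $E\subset\Pi$ which is not σ-porous has a nonempty subset $N$ which is porous at none of its points.*

*Proof.* Let $O$ be the union of the open sets $V$ for which $E\cap V$ is σ-porous. By Stone's theorem, this cover of $O$ has an open refinement which is a countable union of disjoint families. A union of porous sets lying in pairwise disjoint open sets is porous. Hence $E\cap O$ is σ-porous.

Thus $E':=E\setminus O$ is nonempty, and none of its nonempty relatively open parts is σ-porous. The points of $E'$ at which $E'$ is porous form a porous set, so the set $N$ of its other points is dense in $E'$. An open ball which misses $N$ also misses $E'$, and the conclusion follows. ∎

We shall use the following known facts.

**(F1)** [5] Let $K_0\neq\emptyset$ be closed in a compact metric space $K$. A continuous map from $K_0$ into a convex subset of a locally convex space extends continuously to $K$, with values in the same convex set. There is also a linear isometric extension operator $C(K_0)\to C(K)$.

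**(F2)** [13] If $X$ contains no isomorphic copy of $\ell_1$, every bounded sequence in $X$ has a weakly Cauchy subsequence.

**(F3)** [14] A compact Hausdorff space which is not scattered carries an atomless Radon probability. A metrizable continuous image of a scattered compact space is countable. A nonempty countable compact Hausdorff space is homeomorphic to an ordinal interval $[0,\alpha]$ with $\alpha$ countable.

**(F4)** (Brøndsted–Rockafellar; see [9].) If $x$ minimizes $c\in X^*$ within $\eta>0$ on a closed convex set, then some $x_1$ exactly minimizes some $c_1\in X^*$ on that set, with $\|x_1-x\|\le\sqrt\eta$ and $\|c_1-c\|\le\sqrt\eta$.

The letter $s$ denotes a finite sequence of zeros and ones, $\Delta:=\{0,1\}^{\mathbb N}$, and $\sigma|n$ is the initial segment of length $n$ of $\sigma\in\Delta$.

## 3. The parameter space

Let $\Pi_b$ be the set of problems with finite value. We call $\pi\in\Pi_b$ *regular*, and write $\pi\in\Pi_r$, if it has a Slater point and all its sublevel sets are bounded.

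**Proposition 1.** *Each $\pi\in\Pi_r$ is the center of an open ball $U\subset\Pi_r$ with the following property. For some $L,R\ge1$, the function $\vartheta$ is $L$-Lipschitz on $U$, and the $1$-solutions of all problems in $U$ have norm at most $R$.*

*Proof.* Let $\hat x$ be a Slater point with $g_\pi(\hat x)\le-\rho$, where $0<\rho\le1$. Choose $R_0\ge1$ such that the sublevel set of $\pi$ at height $f_\pi(\hat x)+1$ lies within distance $R_0$ of $\hat x$. Put

$$
R:=\|\hat x\|+4R_0,\qquad U:=B\Big(\pi,\frac{\rho}{8(1+R)}\Big).
$$

For $\pi'\in U$ we have $g_{\pi'}(\hat x)\le-\rho/2$.

Suppose that $x\in\mathcal F(\pi')$, $f_{\pi'}(x)\le f_{\pi'}(\hat x)+1$ and $\|x-\hat x\|>4R_0$. The point $y\in[\hat x,x]$ at distance $2R_0$ from $\hat x$ satisfies $g_{\pi'}(y)\le-\rho/4$ and $f_{\pi'}(y)\le f_{\pi'}(\hat x)+1/2$. Then $g_\pi(y)\le0$ and $f_\pi(y)\le f_\pi(\hat x)+1$, contrary to the choice of $R_0$. So this sublevel set of $\pi'$ lies in the ball of radius $R$. By convexity, all the sublevel sets of $\pi'$ are bounded.

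Now let $\pi',\pi''\in U$ be at distance $d$, and put $\theta:=2(1+R)d/\rho<1/2$. If $x\in\mathcal F(\pi')$ and $\|x\|\le R$, then $(1-\theta)x+\theta\hat x\in\mathcal F(\pi'')$. Therefore

$$
\vartheta(\pi'')\le(1-\theta)\vartheta(\pi')+\theta f_{\pi'}(\hat x)+dR .
$$

Taking $\pi''=\pi$ shows that $\vartheta$ is bounded below on $U$. The same inequality then gives the Lipschitz property. ∎

In particular, every regular problem has a multiplier, because $\vartheta$ is convex and continuous in $b$ there.

**Lemma 2.** *The set $\Pi_b\setminus\Pi_r$ is σ-porous.*

*Proof.* Let $x\in\mathcal F(\pi)\cap\operatorname{dom}f$. Then $x$ is a Slater point of every problem within $\tau/(2+2\|x\|)$ of $\pi+\tau\mathbf 1$. So the problems in $\Pi_b$ without a Slater point form a porous set.

Let $E_n$ be the set of problems in $\Pi_b$ with $\vartheta\ge-n$ and an unbounded sublevel set. Given $\pi\in E_n$ and $\tau>0$, take $x$ of large norm in that sublevel set, and a unit $u\in X^*$ with $\langle u,x\rangle=\|x\|$. Subtract $\tau u$ from $c$ and from every $a_t$. For each $\pi'$ within $\tau/2$ of the resulting problem, $x$ is feasible and

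$$
f_{\pi'}(x)\le f_\pi(x)-\tau\|x\|/2<-n .
$$

Hence $E_n$ is porous. ∎

The next definition is well-posedness under perturbations in the sense of Zolezzi [19].

**Definition 1.** A problem $\pi\in\Pi_r$ is *primal well posed* if $(x_k)$ converges in norm whenever $\pi_k\to\pi$, $\eta_k\to0$ and $x_k$ is an $\eta_k$-solution of $\pi_k$. It is *dual well posed* if the same holds for $\eta_k$-multipliers, in the norm of $Z^*$.

By interlacing sequences, the limit does not depend on the choices made. Thus a primal well posed problem has exactly one solution, and $\mathcal F^{opt}$ is closed and upper semicontinuous at it in the sense of Berge. A dual well posed problem has exactly one multiplier.

For $\pi\in\Pi_r$ and small $\tau>0$, define

$$
p(\pi,\tau):=\sup_{u\in X^*,\ \|u\|\le1}\frac{2\vartheta(\pi)-\vartheta(\pi+\tau u)-\vartheta(\pi-\tau u)}{\tau},
$$

$$
q(\pi,\tau):=\sup_{h\in Z,\ \|h\|\le1}\frac{\vartheta(\pi+\tau h)+\vartheta(\pi-\tau h)-2\vartheta(\pi)}{\tau}.
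$$

Both quantities are nonnegative and nondecreasing in $\tau$. Let $\omega_P(\pi)$ and $\omega_D(\pi)$ be their limits as $\tau\downarrow0$. By Proposition 1, $\omega_P$ and $\omega_D$ are upper semicontinuous on $\Pi_r$, so their zero sets are $G_\delta$. They vanish exactly where $\vartheta$ is Fréchet differentiable in $c$ and in $b$, respectively (see [9, Chapter 1]).

**Lemma 3.** *If $\omega_P(\pi)=0$, then $\pi$ is primal well posed. If $\omega_D(\pi)=0$, then $\pi$ is dual well posed.*

*Proof.* This is Šmulian's argument. With the notation of Definition 1, put $e_k:=\eta_k+2L\|\pi_k-\pi\|$. For small $\tau$, large $k$ and $\|u\|\le1$, the inequality $\vartheta(\pi_k+\tau u)\le\vartheta(\pi_k)+\eta_k+\tau\langle u,x_k\rangle$ gives

$$
-\tau\langle u,x_k\rangle\le\vartheta(\pi)-\vartheta(\pi+\tau u)+e_k .
$$

Adding the corresponding inequality for $-u$ and $x_j$, we get $\|x_j-x_k\|\le p(\pi,\tau)+(e_j+e_k)/\tau$. In the same way, (2.1) gives $\|\mu_j-\mu_k\|\le q(\pi,\tau)+(e_j+e_k)/\tau$. Under the respective hypothesis, the sequence is Cauchy. ∎

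**Lemma 4.** *Let $\pi\in\Pi_r$ and $\delta>0$. There is $\gamma\in\,]0,1]$ such that the following hold for all small $\tau>0$.*

*(i) If $\omega_D(\pi)>2\delta$, there is $h\in Z$ with $\|h\|\le1$ such that $\langle\mu''-\mu',h\rangle\ge\delta$ whenever $\mu'$ and $\mu''$ are multipliers of problems in $B(\pi+\tau h,\gamma\tau)$ and $B(\pi-\tau h,\gamma\tau)$, respectively.*

*(ii) If $\omega_P(\pi)>2\delta$, there is $u\in X^*$ with $\|u\|\le1$ such that $\langle u,x''-x'\rangle\ge\delta$ whenever $x'$ and $x''$ are solutions of problems in $B(\pi+\tau u,\gamma\tau)$ and $B(\pi-\tau u,\gamma\tau)$, respectively.*

*Proof.* Put $\gamma:=\min\{1,\delta/(4L)\}$. For (i), choose $h$ for which the quotient defining $q(\pi,\tau)$ exceeds $2\delta$. Apply (2.1) to $\mu'$ with the increment $-\tau h$, and to $\mu''$ with the increment $\tau h$. By the Lipschitz property,

$$
\begin{aligned}
\tau\langle\mu',h\rangle&\le\vartheta(\pi)-\vartheta(\pi+\tau h)+2L\gamma\tau,\\
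\tau\langle\mu'',h\rangle&\ge\vartheta(\pi-\tau h)-\vartheta(\pi)-2L\gamma\tau .
\end{aligned}
$$

Subtraction gives (i). For (ii), choose $u$ likewise and subtract the inequalities

$$
\begin{aligned}
\tau\langle u,x'\rangle&\le\vartheta(\pi+\tau u)-\vartheta(\pi)+2L\gamma\tau,\\
\tau\langle u,x''\rangle&\ge\vartheta(\pi)-\vartheta(\pi-\tau u)-2L\gamma\tau .\qquad\blacksquare
\end{aligned}
$$

**Proposition 2.** *If $X$ is separable, the solvable problems $\pi\in\Pi_r$ with $\omega_P(\pi)>0$ form a σ-porous set.*

*Proof.* Fix $\delta=1/n$ and cover $X$ by countably many sets $V$ of diameter less than $\delta$. Let

$$
E:=\{\pi\in\Pi_r:\ \omega_P(\pi)>2\delta,\ \mathcal F^{opt}(\pi)\cap V\ne\emptyset\}.
$$

At each $\pi\in E$, one of the two balls in Lemma 4(ii) misses $E$. Hence $E$ is porous. ∎

## 4. Large families of multipliers

**Lemma 5.** *Let $K$ be a compact metric space and let $\delta,\varepsilon>0$. Let $M$ be an uncountable set of finite positive measures on $K$ at mutual distances at least $\delta$. Then there are open sets $U_s\subset K$ and measures $\mu_s\in M$ such that $\operatorname{cl}U_{s0}$ and $\operatorname{cl}U_{s1}$ are disjoint subsets of $U_s$, and*

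$$
\mu_s(U_s)\ge\delta/3,\qquad \mu_s(\operatorname{cl}U_\emptyset\setminus U_s)\le\varepsilon . \tag{4.1}
$$

*Proof.* We may assume that $M$ is bounded. Put $\varepsilon':=\min\{\varepsilon/3,\delta/6\}$.

We choose $\mu_\alpha\in M$, $\alpha<\omega_1$, by transfinite induction. Let $E_\alpha$ be the space of signed measures which are absolutely continuous with respect to a combination, with positive summable weights, of all the $\mu_\beta$ with $\beta<\alpha$. Here $E_0:=\{0\}$. Since $K$ is metrizable, $E_\alpha$ is separable. So only countably many elements of $M$ are at distance less than $\delta/2$ from $E_\alpha$, and we take for $\mu_\alpha$ any other element. Its Lebesgue decomposition is

$$
\mu_\alpha=\rho_\alpha+\nu_\alpha,\qquad \rho_\alpha\in E_\alpha,\quad \nu_\alpha\perp E_\alpha,\quad \|\nu_\alpha\|\ge\delta/2 .
$$

The measures $\nu_\alpha$ are positive and mutually singular.

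For a limit ordinal $\alpha$, the union of the $E_\beta$ with $\beta<\alpha$ is dense in $E_\alpha$. Hence $\operatorname{dist}(\rho_\alpha,E_\beta)<\varepsilon'$ for some $\beta<\alpha$. By Fodor's pressing-down lemma, one $\beta$ serves for uncountably many $\alpha$. As $E_\beta$ is separable, there is a positive $\nu\in E_\beta$ with $\|\rho_\alpha-\nu\|<\varepsilon'$ for uncountably many $\alpha>\beta$.

The corresponding $\nu_\alpha$ lie in a weak\* compact metrizable set. After discarding countably many of them, they form a nonempty set $\mathcal N$ without weak\* isolated points.

We now construct the sets $U_s$, together with measures $\nu_s\in\mathcal N$ satisfying $\nu_s(K\setminus U_s)<\varepsilon'$. Take any $\nu_\emptyset\in\mathcal N$. Since $\nu_\emptyset\perp\nu$, regularity gives an open set $U_\emptyset$ with

$$
\nu_\emptyset(K\setminus U_\emptyset)<\varepsilon',\qquad \nu(\operatorname{cl}U_\emptyset)<\varepsilon' .
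$$

Given $U_s$ and $\nu_s$, the set $\{\nu'\in\mathcal N:\nu'(K\setminus U_s)<\varepsilon'\}$ is nonempty and relatively weak\* open. It therefore contains two distinct elements $\nu_{s0}$ and $\nu_{s1}$. They are mutually singular, so there are disjoint compact sets $H_0,H_1\subset U_s$ with $\nu_{si}(K\setminus H_i)<\varepsilon'$. Let $U_{s0}$ and $U_{s1}$ be open neighborhoods of $H_0$ and $H_1$ whose closures are disjoint and lie in $U_s$.

Finally, let $\mu_s$ be the measure $\mu_\alpha$ for which $\nu_\alpha=\nu_s$. Then $\mu_s(U_s)\ge\delta/2-\varepsilon'$ and $\mu_s(\operatorname{cl}U_\emptyset\setminus U_s)\le3\varepsilon'$. ∎

Consider the hypothesis

**(H)** *$X$ is separable, or $Z=\ell_\infty(T)$ and $X$ is isomorphic to a subspace of $\ell_\infty$.*

We call a set $M$ of positive functionals on $Z$ *$\delta$-large* if it is uncountable and there is a countable subset $H$ of the closed unit ball of $Z$ such that

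$$
\sup_{h\in H}|\langle\mu-\mu',h\rangle|\ge\delta\qquad\text{for all distinct }\mu,\mu'\in M .
$$

**Proposition 3.** *Assume (H). For each $\delta>0$ there is $r>0$, depending only on $\delta$ and $X$, with the following property. For every $\delta$-large set $M$ there is $D\in L(X,Z)$ with $\|D\|\le1$ and*

$$
\sup_{\mu\in M}\langle\mu,Dx\rangle\ge r\|x\|\qquad\text{for all }x\in X. \tag{4.2}
$$

*Proof.* Let $\iota:T\to[-1,1]^H$ be the evaluation map, and put $K:=\operatorname{cl}\iota(T)$. By the Stone–Weierstrass theorem, $\varphi\circ\iota\in Z$ for all $\varphi\in C(K)$. So each $\mu\in M$ induces a positive measure $\tilde\mu$ on the compact metric space $K$. These measures are at mutual distances at least $\delta$.

If $X$ is separable, put $\kappa:=1/2$. Otherwise fix $\kappa>0$ and functionals $x_k^*$ of norm at most one with $\sup_k\langle x_k^*,x\rangle\ge2\kappa\|x\|$ for all $x$. Put $r:=\kappa\delta/6$. Apply Lemma 5 with $\varepsilon=r$ to obtain sets $U_s$ and measures $\tilde\mu_s$ with $\mu_s\in M$.

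*Suppose that $X$ is separable.* Its closed dual unit ball is weak\* compact and metrizable, so it is the image of $\Delta$ under a continuous map $\psi$. The sets $K_\sigma:=\bigcap_n\operatorname{cl}U_{\sigma|n}$, $\sigma\in\Delta$, are pairwise disjoint, and their union is a compact subset of $U_\emptyset$. Define $d:=\psi(\sigma)$ on $K_\sigma$ and $d:=0$ on $K\setminus U_\emptyset$. This map is weak\* continuous on a closed set. By (F1) it extends to a weak\* continuous map from $K$ into the dual unit ball. Set

$$
(Dx)(t):=\langle d(\iota(t)),x\rangle .
$$

Given $x\ne0$, choose $\sigma$ with $\langle\psi(\sigma),x\rangle=\|x\|$. By compactness, the open set where $\langle d(\cdot),x\rangle>\kappa\|x\|$ contains $U_s$ for some $s=\sigma|n$. Then (4.1) gives

$$
\langle\mu_s,Dx\rangle\ge(\kappa\delta/3-r)\|x\|=r\|x\| . \tag{4.3}
$$

*Suppose that $X$ is not separable,* so that $Z=\ell_\infty(T)$. Let $s_k$ consist of $k$ zeros followed by a one. The sets $U_{s_k}$ are pairwise disjoint. Put $(Dx)(t):=\langle x_k^*,x\rangle$ if $\iota(t)\in U_{s_k}$, and $(Dx)(t):=0$ if $\iota(t)$ lies in none of these sets.

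Regard $\mu\in M$ as a finitely additive measure on $T$. By positivity, $\mu(\iota^{-1}V)\ge\tilde\mu(V)$ for open $V$, and $\mu(\iota^{-1}V)\le\tilde\mu(V)$ for closed $V$. Given $x$, choose $k$ with $\langle x_k^*,x\rangle\ge\kappa\|x\|$. Then (4.1) again gives (4.3), with $s=s_k$. ∎

## 5. The primal–dual alternative

**Theorem 1.** *Assume (H). There is a σ-porous set $E\subset\Pi$ such that every $\pi\in\Pi_b\setminus E$ is regular and satisfies at least one of the following statements:*

*(i) $\pi$ is primal well posed, and $\vartheta$ is Fréchet differentiable in $c$ at $\pi$;*

*(ii) $\pi$ is dual well posed, and $\vartheta$ is Fréchet differentiable in $b$ at $\pi$.*

*If $X$ is separable, $E$ can be chosen so that (i) holds for every solvable $\pi\in\Pi_b\setminus E$.*

*Proof.* By Lemmas 2 and 3 and Proposition 2, it suffices to show that

$$
E_\delta:=\{\pi\in\Pi_r:\ \omega_P(\pi)>\delta,\ \omega_D(\pi)>2\delta\}
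$$

is σ-porous for each $\delta>0$. Suppose it is not. Lemma 1 provides a nonempty set $N\subset E_\delta$ which is porous at none of its points. Fix $\pi_0=(c,A,b)\in N$, and let $U$, $L$, $R$ be given by Proposition 1 at $\pi_0$.

*Step 1. For every $\eta>0$, the multipliers of the problems in $B(\pi_0,\eta)\cap U$ include a $\delta$-large set.*

We construct open balls $O_s$ meeting $N$, starting from $O_\emptyset:=B(\pi_0,\eta)\cap U$. Given $O_s$, take $\pi\in N\cap O_s$ and the number $\gamma$ of Lemma 4. Since $N$ is not porous at $\pi$, there are arbitrarily small $\tau$ such that every open ball of radius $\gamma\tau$ inside $B(\pi,2\tau)$ meets $N$.

Choose such a $\tau<2^{-|s|}$, small enough for Lemma 4 to apply and for $\operatorname{cl}B(\pi,2\tau)\subset O_s$. With $h_s$ given by Lemma 4(i), put

$$
O_{s0}:=B(\pi+\tau h_s,\gamma\tau),\qquad O_{s1}:=B(\pi-\tau h_s,\gamma\tau).
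$$

Both balls meet $N$, so the construction continues.

By completeness, each $\sigma\in\Delta$ determines a problem in $\bigcap_nO_{\sigma|n}$. Let $\mu_\sigma$ be one of its multipliers. If $\sigma$ and $\sigma'$ branch after $s$, then $|\langle\mu_\sigma-\mu_{\sigma'},h_s\rangle|\ge\delta$. Hence $\{\mu_\sigma:\sigma\in\Delta\}$ is $\delta$-large.

*Step 2. The set $E_\delta$ is porous at $\pi_0$.*

Let $r$ be given by Proposition 3, and put $\gamma_0:=\min\{1,\ r\delta/(2+8L)\}$. Let $\varepsilon\in\,]0,1[$ be so small that $B(\pi_0,(2R+r+2)\varepsilon)\subset U$, and put $\eta:=\gamma_0\varepsilon$. Take $M$ as in Step 1 and $D$ as in Proposition 3. Although $M$ and $D$ depend on $\varepsilon$, the numbers $r$ and $\gamma_0$ do not.

Each $\mu\in M$ is a multiplier of a problem within $\eta$ of $\pi_0$. By (2.1) and the Lipschitz property,

$$
\vartheta(\pi_0+h)\ge\vartheta(\pi_0)-\langle\mu,h\rangle-2L\eta\qquad(\mu\in M,\ \|h\|\le2R\varepsilon). \tag{5.1}
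$$

Let $x_0$ be an $\eta$-solution of $\pi_0$, and consider

$$
\pi_\varepsilon:=(c,\ A+\varepsilon D,\ b+\varepsilon Dx_0).
$$

Then $\|\pi_\varepsilon-\pi_0\|\le R\varepsilon$. Since $x_0\in\mathcal F(\pi_\varepsilon)$,

$$
\vartheta(\pi_\varepsilon)\le\vartheta(\pi_0)+\eta. \tag{5.2}
$$

Let $x\in\mathcal F(\pi_\varepsilon)$ with $\|x\|\le R$. Then $x\in\mathcal F(\pi_0+h)$ for $h:=-\varepsilon D(x-x_0)$. Taking the supremum over $\mu$ in (5.1) and using (4.2), we obtain

$$
f_{\pi_0}(x)\ge\vartheta(\pi_0)+\varepsilon r\|x-x_0\|-2L\eta .
$$

The values of the problems in $U$ can be computed on the ball of radius $R$. So, for $u\in X^*$ with $\|u\|\le1$,

$$
\vartheta(\pi_\varepsilon\pm\varepsilon ru)\ge\vartheta(\pi_0)\pm\varepsilon r\langle u,x_0\rangle-2L\eta. \tag{5.3}
$$

By (5.2) and (5.3), $p(\pi_\varepsilon,\varepsilon r)\le(2+4L)\eta/(\varepsilon r)$. For every $\pi\in B(\pi_\varepsilon,\eta)$, the Lipschitz property now gives

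$$
\omega_P(\pi)\le p(\pi,\varepsilon r)\le\frac{(2+8L)\gamma_0}{r}\le\delta .
$$

Thus, for all small $\varepsilon$, the ball $B(\pi_\varepsilon,\gamma_0\varepsilon)$ lies in $B(\pi_0,(R+1)\varepsilon)$ and misses $E_\delta$. This proves Step 2, and it contradicts the choice of $N$. ∎

In two classical linear settings, no hypothesis on $X$ has to be stated.

**Corollary 1.** *Consider the linear case in an arbitrary Banach space, with continuous data on a compact metric space $T$ or with bounded data on a countable set $T$. Outside a σ-porous set, every problem with finite value is primal well posed or dual well posed.*

*Proof.* If $\Pi_r=\emptyset$, apply Lemma 2. Otherwise take $\pi\in\Pi_r$ with a Slater point $\hat x$. If $\|Ay\|$ and $|\langle c,y\rangle|$ are small, then $\hat x+y$ lies in a fixed bounded sublevel set. Hence $y\mapsto(Ay,\langle c,y\rangle)$ embeds $X$ isomorphically in $Z\times\mathbb R$, and (H) holds. ∎

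The following examples concern linear problems with continuous data. They show that neither alternative can be omitted, and that (H) cannot be dropped.

Two of them, and the proof of Theorem 3, use perturbations of a unit ball. Let $X$ be a closed subspace of $C(\Omega)$, with $\Omega$ compact Hausdorff. Put $T:=\Omega\times\{+,-\}$, $(A_0x)(\zeta,\pm):=\pm x(\zeta)$, and

$$
\mathcal O:=\{\pi:\ \|A-A_0\|<1/10,\ \|b-\mathbf 1\|<1/10\}.
$$

For $\pi\in\mathcal O$, the origin is a Slater point and all feasible points have norm less than $2$. Thus $\mathcal O\subset\Pi_r$. With $S(x):=\{t:(A_0x)(t)\ge1/5\}$, we have

$$
x\in\mathcal F(\pi),\ \ \|y\|\le1/3,\ \ t\notin S(x)\quad\Longrightarrow\quad \langle a_t,x+y\rangle<b_t. \tag{5.4}
$$

**Example 1** (the primal alternative fails). Let $X=C[0,1]$, $\pi\in\mathcal O$ and $x\in\mathcal F(\pi)$. Choose a continuous $\theta:[0,1]\to[0,1]$ equal to $1$ on $\{x\ge1/5\}$ and to $0$ on $\{x\le-1/5\}$. The operator

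$$
Qy:=\theta\,(Ay)(\cdot,+)-(1-\theta)(Ay)(\cdot,-)
$$

is within $1/10$ of the identity, so it is invertible.

Take disjointly supported unit vectors $w_n$ which are nonpositive on the first set and nonnegative on the second. They tend weakly to zero. For $y_n:=Q^{-1}w_n/4$ we have $1/5\le\|y_n\|\le1/3$, $Ay_n\le0$ on $S(x)$, and $\langle c,y_n\rangle\to0$. By (5.4), $x+y_n$ is feasible.

Hence no problem in $\mathcal O$ is primal well posed. By Theorem 1, outside a σ-porous set these problems are unsolvable and dual well posed.

**Example 2** (the dual alternative fails). Let $X=\mathbb R^n$, $T=[0,1]$, and $\pi\in\Pi_r$ with $c\ne0$. A multiplier $\mu$ of $\pi$ is nonzero. It is the weak\* limit of positive measures $\mu_k$ with pairwise disjoint finite supports. Then $\pi_k:=(-A^*\mu_k,A,b)\to\pi$. By (2.2) and the continuity of $\vartheta$, $\mu_k$ is an $\eta_k$-multiplier of $\pi_k$ with $\eta_k\to0$. Since $(\mu_k)$ does not converge in norm, $\pi$ is not dual well posed.

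**Example 3** (both fail without (H)). Let $\Gamma$ be an uncountable discrete space, $J$ a set with $|J|>|\Gamma|$, and $\Omega:=(\Gamma\cup\{\infty\})\times\{0,1\}^J$, where the first factor is the one-point compactification. Regard $X:=c_0(\Gamma)$ as a space of functions of the first coordinate. Let $\pi\in\mathcal O$ with $c\ne0$.

For feasible $x$, the set $S(x)$ lies in finitely many copies of $\{0,1\}^J$. These carry a probability of full support. Integrating $\sum_{\gamma\in\Gamma}|Ae_\gamma|\le\|A\|$ against it shows that all but countably many $Ae_\gamma$ vanish on $S(x)$. For one of these $\gamma$ we also have $\langle c,e_\gamma\rangle=0$. By (5.4), $x+e_\gamma/3$ is feasible, and it has the same objective value as $x$. So $\pi$ is not primal well posed.

Each continuous function on $T$ depends on only countably many coordinates in $J$. Hence there is $j\in J$ on which neither $b$ nor any $Ax$ depends. Push a multiplier forward by the two maps which set the $j$-th coordinate to $0$ and to $1$. By (2.2), this gives two nonzero multipliers with disjoint supports. So $\pi$ is not dual well posed either.

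## 6. Linear problems with bounded data

In this section we consider the linear case with $X$ separable and $Z=\ell_\infty(T)$. For feasible $x$, let

$$
T(x,\varepsilon):=\{t\in T:\ b_t-\langle a_t,x\rangle\le\varepsilon\}.
$$

**Lemma 6.** *If $\pi\in\Pi_r$ has exactly one multiplier $\mu$, then $\mu\in\ell_1(T)$.*

*Proof.* Write $\mu=\lambda+\nu$, where $\lambda\in\ell_1(T)$, $\nu$ vanishes on finite sets, and both are positive. Suppose that $\nu\ne0$.

For each finite $I\subset T$, $\nu$ is in the weak\* closure of the positive measures of mass $\|\nu\|$ with finite support in $T\setminus I$. Since $AX+\mathbb Rb$ is separable, we can choose such measures $\nu_k$, with pairwise disjoint supports, which converge to $\nu$ pointwise on that subspace.

Let $\nu'$ and $\nu''$ be weak\* cluster points of the even and the odd terms. They live on disjoint subsets of $T$. By (2.2), $\lambda+\nu'$ and $\lambda+\nu''$ are two different multipliers, a contradiction. ∎

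Together with Theorem 1, this gives an attainment theorem.

**Corollary 2.** *For linear problems with bounded data in a separable space, outside a σ-porous set, every problem with finite value is primal well posed or has a multiplier in $\ell_1(T)$.*

**Theorem 2.** *Consider linear problems with bounded data in a separable space $X$. Let $W$ be the set of problems which are both primal and dual well posed.*

*(i) If $X$ is reflexive, $W$ contains a dense $G_\delta$ subset of $\Pi_r$.*

*(ii) If $X$ is not reflexive, $W$ is nowhere dense. Consequently, outside a meager set, each problem with finite value has exactly one of the two properties.*

*Proof.* (i) Regular problems are solvable by weak compactness. So $\omega_P=0$ generically in $\Pi_r$, by Proposition 2. It remains to show that the $G_\delta$ set $\{\omega_D=0\}$ is dense in $\Pi_r$.

Let $\pi\in\Pi_r$ have a solution $x_0$ and a multiplier $\mu$, and let $\varepsilon>0$ be small. Since $\langle\mu,b-Ax_0\rangle=0$, the measure $\mu$ lives on $T(x_0,\varepsilon)$. So $-c$ is in the weak\* closure of the convex cone generated by $\{a_t:t\in T(x_0,\varepsilon)\}$. By reflexivity, this is the norm closure.

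Hence there is $c'=-\sum_{t\in I}\lambda_ta_t$ within $\varepsilon$ of $c$, where $I\subset T(x_0,\varepsilon)$ is finite and $\lambda_t\ge0$. By Carathéodory's theorem, we may assume that the $a_t$, $t\in I$, are linearly independent. Put $b'_t:=\langle a_t,x_0\rangle$ on $I$ and $b'_t:=b_t+\varepsilon$ elsewhere, and let $\pi':=(c',A,b')$.

For small $h\in Z$ there is a small $y$ with $\langle a_t,y\rangle=h_t$ for $t\in I$. The point $x_0+y$ solves $\pi'+h$. Therefore $\vartheta(\pi'+h)=\vartheta(\pi')-\sum_{t\in I}\lambda_th_t$, and $\omega_D(\pi')=0$.

(ii) Let $G$ be the set of $\pi\in\Pi_r$ for which some $\xi\in X^{**}$ satisfies

$$
\sup_{t\in T}\{\langle\xi,a_t\rangle-b_t\}<0,\qquad\langle\xi,c\rangle<\vartheta(\pi).
$$

This set is open, by Proposition 1. A problem in $G$ has no multiplier $\lambda\in\ell_1(T)$, since that would give

$$
\langle\xi,c\rangle=-\sum_t\lambda_t\langle\xi,a_t\rangle\ge-\sum_t\lambda_tb_t=\vartheta(\pi).
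$$

By Lemma 6, $G\cap W=\emptyset$. It therefore suffices to prove that $W\subset\operatorname{cl}G$.

Let $\pi\in W$ have the solution $x_0$ and the multiplier $\lambda\in\ell_1(T)$, and let $\varepsilon>0$. The set $T(x_0,\varepsilon)$ is infinite. Otherwise, a small $y\ne0$ annihilated by $c$ and by the corresponding $a_t$ would give a second solution $x_0+y$. Choose a finite $I\subset T(x_0,0)$ with $\|c+\sum_{t\in I}\lambda_ta_t\|<\varepsilon$. Choose also distinct $t_n\in T(x_0,\varepsilon)\setminus I$ such that $a_{t_n}$ converges weak\* to some $v$.

Since $X$ is separable and not reflexive, its dual unit ball contains a weak\* null sequence $(u_n)$ which is not weakly null. One of the sequences $(a_{t_n})$ and $(a_{t_n}+\varepsilon u_n)$ does not converge weakly to $v$. Call it $(v_n)$. After passing to a subsequence, some $\xi\in X^{**}$ satisfies $\langle\xi,v_n-v\rangle\le-2$ for all $n$.

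Subtract from $\xi$ an element of $X$ which agrees with it on $v$ and on the $a_t$, $t\in I$. After discarding finitely many $n$, we have

$$
\langle\xi,v\rangle=0,\qquad\langle\xi,a_t\rangle=0\ \ (t\in I),\qquad\langle\xi,v_n\rangle\le-1 .
$$

Take $w\in X^*$ with $\|w\|\le\varepsilon$ and $0<\langle\xi,w\rangle\le1$. Define $\pi'$ as follows:

- the constraints indexed by $I$ are unchanged;
- the constraint indexed by $t_n$ becomes $\langle v_n+w,x-x_0\rangle\le0$;
- every other $b_t$ is increased by $\varepsilon$;
- the objective is $c':=-\sum_{t\in I}\lambda_ta_t-\varepsilon(v+w)$.

Then $\|\pi'-\pi\|=O(\varepsilon)$, so $\pi'\in\Pi_r$ for small $\varepsilon$. Every $x\in\mathcal F(\pi')$ satisfies $\langle v+w,x-x_0\rangle\le0$, and hence $x_0$ solves $\pi'$.

For small $\tau>0$, the point $x_0+\tau\xi\in X^{**}$ satisfies all the constraints of $\pi'$. Its objective value is $\vartheta(\pi')-\tau\varepsilon\langle\xi,w\rangle<\vartheta(\pi')$. Moving it slightly towards a Slater point shows that $\pi'\in G$.

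The last assertion of (ii) follows from Theorem 1. ∎

## 7. Linear problems with continuous data

We now consider the linear case with $Z=C(T)$, and keep the notation $T(x,\varepsilon)$. A solution $x_0$ is *strongly unique* if, for some $\alpha>0$, every feasible $x$ satisfies $\langle c,x-x_0\rangle\ge\alpha\|x-x_0\|$. If $\pi\in\Pi_r$ has such a solution, then $\vartheta$ is locally affine in $c$, so $\omega_P(\pi)=0$. Whenever these problems are dense in $\Pi_r$, primal well-posedness is therefore generic in $\Pi_r$.

**Lemma 7.** *Let $X$ be separable and contain no copy of $\ell_1$. Let $\pi\in\Pi_r$ have a solution $x_0$ for which $S:=T(x_0,0)$ is not scattered. Then $\pi$ is a limit of problems with a strongly unique solution.*

*Proof.* Let $r$ be given by Proposition 3 for $\delta=1$. Fix $\varepsilon>0$ and put $\eta:=\varepsilon r/2$. By (F3), $S$ carries an atomless Radon probability $m$. For a Borel set $V$ with $m(V)>0$, let $m_V$ be the normalized restriction of $m$ to $V$. Put $v:=A^*m$.

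By (F2) and dominated convergence, $\{Ax:\|x\|\le1\}$ is relatively compact in $L_1(m)$. A Rademacher sequence on $V$ is weak\* null in $L_\infty(m)$, so it tends to zero uniformly on this set. Hence $V$ splits into two halves $V_0,V_1$ with $A^*m_{V_i}$ arbitrarily close in norm to $A^*m_V$. By regularity, the halves can be replaced by compact subsets.

Iterating, we obtain compact sets $S_s\subset S$ of positive measure such that $S_{s0}$ and $S_{s1}$ are disjoint subsets of $S_s$, and $\|A^*m_{S_s}-v\|<\eta$. For $\sigma\in\Delta$, let $\nu_\sigma$ be a weak\* cluster point of $(m_{S_{\sigma|n}})_n$. It is a probability on $\bigcap_nS_{\sigma|n}$, and $\|A^*\nu_\sigma-v\|\le\eta$. Urysohn functions separating $S_{s0}$ from $S_{s1}$ show that $\{\nu_\sigma:\sigma\in\Delta\}$ is $1$-large. Let $D$ be the operator given by Proposition 3.

Take a multiplier $\mu$ of $\pi$. It lives on $S$. Define

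$$
A':=A+\varepsilon D,\qquad b':=b+\varepsilon Dx_0,\qquad c':=-(A')^*\mu-\varepsilon v .
$$

The problem $\pi'=(c',A',b')$ is within $O(\varepsilon)$ of $\pi$, and $x_0\in\mathcal F(\pi')$. If $x_0+y\in\mathcal F(\pi')$, then $A'y\le0$ on $S$. Hence

$$
0\ge\sup_\sigma\langle\nu_\sigma,A'y\rangle\ge\langle v,y\rangle+(\varepsilon r-\eta)\|y\|=\langle v,y\rangle+\eta\|y\| .
$$

It follows that $\langle c',y\rangle\ge-\varepsilon\langle v,y\rangle\ge\varepsilon\eta\|y\|$. ∎

**Theorem 3.** *Let $X$ be an infinite-dimensional separable Banach space containing no copy of $\ell_1$, and consider linear problems with continuous data.*

*(a) If $T$ has no isolated points, a generic regular problem is primal well posed.*

*(b) The following statements are equivalent:*

- *(i) for every compact Hausdorff $T$, a generic regular problem is primal well posed;*
- *(ii) for every countable compact Hausdorff $T$, a generic regular problem is solvable;*
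- *(iii) there is no countable compact Hausdorff $K$ such that $X$ is isomorphic to a subspace of $C(K)$.*

*Proof.* We start with an observation. If $x_0$ solves $\pi$, it also solves the problem obtained by replacing $b$ with $\max\{Ax_0,\ b-\varepsilon\mathbf 1\}$. That problem is within $\varepsilon$ of $\pi$, and its set of active indices at $x_0$ is $T(x_0,\varepsilon)$.

(a) By (F4), the solvable problems with $c\ne0$ are dense in $\Pi_r$. At a solution $x_0$ of such a problem some constraint is active. So $T(x_0,\varepsilon)$ has nonempty interior, and it is not scattered. The observation and Lemma 7 show that the problems with a strongly unique solution are dense in $\Pi_r$.

(b) The implication (i) ⇒ (ii) is clear.

(iii) ⇒ (i). Suppose that (i) fails for some $T$. Then some ball $B(\pi,3\varepsilon)\subset\Pi_r$ contains no problem with a strongly unique solution. Choose $\eta\in\,]0,1[$ with $\sqrt\eta\le\varepsilon$ and $\eta+\|A\|\sqrt\eta\le\varepsilon$.

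Let $x$ be an $\eta$-solution of $\pi$. By (F4), a point $x_1$ within $\sqrt\eta$ of $x$ solves a problem $(c_1,A,b)$ with $\|c_1-c\|\le\varepsilon$. We have $T(x,\eta)\subset T(x_1,\varepsilon)$. By the observation and Lemma 7, the latter set is scattered. Thus $T(x,\eta)$ is scattered for every $\eta$-solution $x$ of $\pi$.

Take a Slater point $\hat x$ with $\langle c,\hat x\rangle<\vartheta(\pi)+\eta$, and put

$$
u_t:=\frac{a_t}{b_t-\langle a_t,\hat x\rangle},\qquad u_*:=\frac{c}{\vartheta(\pi)+\eta-\langle c,\hat x\rangle}.
$$

The set $V:=\{\pm u_t:t\in T\}\cup\{\pm u_*\}$ is weak\* compact and metrizable. Let $|y|:=\max_{v\in V}\langle v,y\rangle$. Then $|y|\le1$ exactly when both $\hat x+y$ and $\hat x-y$ are $\eta$-solutions. So $|\cdot|$ is an equivalent norm.

Choose $\theta\in\,]0,1[$ with $(1-\theta)\|b-A\hat x\|\le\eta$. If $|y|\le1$ and $\pm\langle u_t,y\rangle\ge\theta$, then $t\in T(\hat x\pm y,\eta)$. By (F3), the set $\{v\in V:\langle v,y\rangle\ge\theta\}$ is countable. Let

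$$
V_0:=\{v\in V:\ \langle v,y\rangle\le\theta\text{ whenever }|y|\le1\}.
$$

This set is closed, and $V\setminus V_0$ is countable because $X$ is separable. If $V_0=\emptyset$, then $X$ embeds in $C(V)$ with $V$ countable, so (iii) fails.

If $V_0\neq\emptyset$, we argue as in Veech's proof of Sobczyk's theorem [15]. Let $\mathcal E:C(V_0)\to C(V)$ be the extension operator of (F1), and put

$$
Jy:=y|_V-\mathcal E(y|_{V_0}).
$$

Then $\|Jy\|\ge(1-\theta)|y|$, and $Jy$ vanishes on $V_0$. So $J$ embeds $X$ in $C(K)$, where $K$ is the countable compact space obtained from $V$ by collapsing $V_0$ to a point. Again (iii) fails.

(ii) ⇒ (iii). Suppose that (iii) fails. By (F3), there is a least countable ordinal $\alpha$ such that $X$ embeds in $C[0,\alpha]$. It is infinite. It is also a limit ordinal, since $[0,\beta+1]$ and $[0,\beta]$ are homeomorphic for infinite $\beta$.

For the same reason, $C[0,\alpha]$ is isomorphic to $C[0,\alpha]\times\mathbb R$, and hence to each of its closed hyperplanes. After renorming, we may therefore assume that $X$ is a subspace of $C[0,\alpha]$ whose elements vanish at $\alpha$. Take $\Omega:=[0,\alpha]$ and the open set $\mathcal O$ of §5. The index set is countable and compact.

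Let $\pi\in\mathcal O$ and $\eta>0$, and let $x$ be a Slater point which is an $\eta$-solution. The set $S(x)$ is homeomorphic to a closed subset of $[0,\beta]$ for some $\beta<\alpha$. By (F1), $C(S(x))\times\mathbb R$ embeds in $C[0,\beta+1]$. The minimality of $\alpha$ implies that

$$
y\mapsto\big((Ay)|_{S(x)},\ \langle c,y\rangle\big)
$$

is not an isomorphic embedding of $X$. So there are vectors $y$ of norm $1/3$ with arbitrarily small image. By (5.4) and the Slater property of $x$, one of the points $x+y$ is a $2\eta$-solution.

Thus no problem in $\mathcal O$ is primal well posed. By Lemma 3 and Proposition 2, the solvable problems in $\mathcal O$ form a σ-porous set, and (ii) fails. ∎

**Remark 1.** The space of compact operators on $\ell_2$ fails the RNP and has a separable dual. It contains $\ell_2$, which embeds in no $C(K)$ with $K$ countable. So it satisfies (i). The space $c_0$ fails (iii), but part (a) still gives generic primal well-posedness in $c_0$ when $T=[0,1]$.

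**Remark 2.** Example 1 shows that the hypothesis on $\ell_1$ cannot be removed from either part of Theorem 3. There the index set has no isolated points, and $C[0,1]$ satisfies (iii). We do not have a description of the separable spaces containing $\ell_1$ for which (i) holds.
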